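# Information Loss in Stationary Levi-Civita Antidevelopment: A Classification of Compact Manifolds of Dimension Two and Three

Claude

*Autonomous unpublished manuscript*

In filtering with observations in a manifold, the observation process is often replaced by its antidevelopment. If the initial frame is known, this discards nothing. This paper asks whether the same is true in the stationary regime, where the whole past of the antidevelopment is available but no frame is given. The setting is a smooth elliptic diffusion in a compact manifold, driven by a finite state signal. For the Levi-Civita connection, the answer is usually negative. In every dimension $d\ge2$, recovery of the observations, even for one sensor, forces each point of the universal cover to be fixed by a one-parameter group of isometries. In dimensions two and three, recovery is possible exactly when the universal cover is Euclidean space, a round sphere, $S^2\times\mathbb R$, a Berger sphere or the Heisenberg group, and it then holds for generic sensors. The same list determines when the Lyapunov exponents of the canonical stochastic flow vanish in these dimensions. In an example in $SO(3)$, one connection yields the optimal stationary filter and another does not.

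## 1. INTRODUCTION

Antidevelopment turns a path in a manifold into a path in Euclidean space, by reading its increments in a parallel frame. It reduces filtering with observations in a manifold to filtering in additive white noise. Said and Manton [1, 2] carry out this reduction with the Le Jan-Watanabe connection, while Pontier and Szpirglas [3] use the Levi-Civita connection. As pointed out in [1], the choice has no effect on the available information, since the observations can be rebuilt from the antidevelopment.

This reconstruction starts from the exact initial position and frame. A device which only reports increments in a moving frame supplies neither, and a record whose beginning has been discarded has the same defect. One may hope that a long record makes up for the missing frame, since the drift of the antidevelopment depends on the current position. The present paper asks on which manifolds this hope is justified.

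The problem is stated in Section 2. Section 3 relates it to the top Lyapunov exponent $\lambda$ of the development flow on the frame bundle. Proposition 1 shows that $\lambda\le0$ is necessary for recovery, and sufficient for generic sensors. This is a nonlinear form of the classical minimum phase condition, and it serves here as a tool. Its proof combines the mutual information formula of [4] with Mañé's method for Pesin's entropy formula [5]. For that formula in the random setting, see [6].

The real question is then which geometries have $\lambda\le0$. For the Levi-Civita connection and zero drift, the exponents were introduced by Carverhill and Elworthy [7]. They gave a lower bound, an upper bound for positively curved surfaces, and the exponents for surfaces of constant negative curvature. Baxendale [8] treated hyperbolic spaces, and Liao [9] symmetric spaces of noncompact type. The manifolds with vanishing exponents do not seem to have been determined.

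Section 4 contains the main results, which concern the Levi-Civita connection of a compact manifold. Proposition 3 shows, in every dimension $d\ge2$, that $\lambda=0$ forces a continuous isotropy group at each point of the universal cover. Proposition 4 gives the complete list in dimensions two and three, and among locally symmetric spaces. The list is independent of the sensor. It includes two families which are not locally symmetric, the Berger spheres and the Heisenberg metrics.

The proof uses the fact that the linearised flow is parallel transport for Kostant's connection [10], whose parallel sections are Killing fields. This connection is studied for surfaces in [11] and for locally symmetric spaces in [12]. The passage from vanishing exponents to an invariant structure follows Furstenberg [13] and Ledrappier [14], and was applied to stochastic flows in [15]. The new step, Lemma 3, uses the symmetry of the curvature operator to turn this structure into isometries.

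Section 5 returns to the two examples of [1]. On $SO(3)$, the Le Jan-Watanabe exponent always vanishes, while the Levi-Civita exponent vanishes only when two moments of inertia coincide. On the sphere, recovery is possible for generic sensors, but it fails on every other ellipsoid. In dimension four and above, the paper gives only a necessary condition, unless the manifold is locally symmetric.

## 2. STATIONARY FILTERING PROBLEM

Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge2$, with a metric connection $\nabla$. The signal $x$ is a stationary irreducible Markov chain in a finite set $S$, possibly a single point. A sensor $H$ assigns a smooth vector field $H(s,\cdot)$ to each $s\in S$. Conditionally on $x$, the observation process $Y$ is a diffusion with generator $\frac12\operatorname{tr}\nabla^2+H(x_t,\cdot)$.

This covers the elliptic model $dY=H\,dt+\Sigma_r\circ dB^r$ of [1], with the metric and Le Jan-Watanabe connection defined by the fields $\Sigma_r$ [16]. For another metric connection, one adds $\frac12\nabla_{\Sigma_r}\Sigma_r$ to $H$. Repeated indices are summed.

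Let $\mathcal O$ be the orthonormal frame bundle, of dimension $n=d(d+1)/2$, with an $O(d)$-invariant metric. Let $L_1,\dots,L_d$ be its standard horizontal fields. For a frame $u:\mathbb R^d\to T_p\mathcal M$, put $h(s,u)=u^{-1}H(s,p)$. A parallel frame $U$ along $Y$ and the corresponding antidevelopment $y$ satisfy

$$dU_t=L_i(U_t)\circ dy^i_t,\qquad dy_t=h_t\,dt+d\beta_t,\tag{1}$$

where $h_t=h(x_t,U_t)$ and $\beta$ is a Brownian motion independent of $x$.

The process $(x,Y)$ is mixing, and its invariant law has a smooth positive density. Taking the frame uniform in its fibre makes $(x,U)$ stationary. This stationary process, indexed by $t\in\mathbb R$, is used throughout.

Let $\mathcal Y_t$, $\mathcal U_t$ and $\bar{\mathcal Y}_t$ be the completed $\sigma$-fields generated up to time $t$ by $Y$, by $U$ and by the increments of $y$. Let $\pi_t$ and $\bar\pi_t$ be the conditional laws of $x_t$ given $\mathcal Y_t$ and $\bar{\mathcal Y}_t$. Since $U_t$ is uniform in its fibre given $(x,Y)$, the filter $\pi_t$ is also the conditional law given $\mathcal U_t$. Antidevelopment will be called *lossless* if

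$$\mathcal Y_t\subset\bar{\mathcal Y}_t .$$

On a bounded interval, the law of the increments of $y$ is equivalent to Wiener measure, with square integrable density. The first equation in (1) therefore defines a flow of diffeomorphisms $\phi_{r,t}$ of $\mathcal O$, depending only on the increments of $y$ in $[r,t]$, with $U_t=\phi_{r,t}(U_r)$. Write $\phi_t=\phi_{0,t}$. The supremum over a bounded time interval of $\log^+\|\phi_t^{\pm1}\|_{C^2}$ is integrable, by [17] and the Cauchy-Schwarz inequality. Define

$$\lambda=\lim_{t\to\infty}t^{-1}\log\|d\phi_t(U_0)\|.$$

Replacing $(U,y)$ by $(Ua,a^{-1}y)$, for $a\in O(d)$, conjugates the flow by an isometry. Thus all the Lyapunov exponents are invariant functions of $Y$, and are almost surely constant.

A symmetric sensor can prevent recovery for a trivial reason. The following conditions exclude this. For a word $w=i_1\dots i_k$, put $L_w=L_{i_1}\cdots L_{i_k}$ and

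$$\Phi_w=(L_{i_1}+h^{i_1})\cdots(L_{i_k}+h^{i_k})1 .$$

**(H1)** If $\nu,\nu'$ are probabilities on $S$ and $\sum_s\nu(s)\Phi_w(s,u)=\sum_s\nu'(s)\Phi_w(s,u')$ for all $w$, then $u=u'$.

**(H2)** For some $s\ne s'$, the functions $L_w(h^j(s,\cdot)-h^j(s',\cdot))$ separate the points of $\mathcal O$.

Both conditions are generic, the second one provided $|S|\ge2$. Precisely, Appendix A gives a finite dimensional space $\mathcal V$ of sensors such that, for every $H_0$, they hold for almost every $H\in H_0+\mathcal V$.

## 3. INFORMATION AND THE LYAPUNOV EXPONENT

In this section, $\nabla$ is any metric connection. Proposition 1 rests on two lemmas, which are given first.

### 3.1. Information about the initial frame

Write $y_{[r,t]}$ for the increments of $y$ in $[r,t]$, and let $\mathcal X=\sigma(x_t:t\ge0)$. For $\sigma$-fields $\mathcal A\subset\mathcal A'\subset\mathcal X\vee\sigma(U_0)$, the mutual information formula for white noise with feedback [4] gives

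$$I(\mathcal A';y_{[0,T]}\mid\mathcal A)=\frac12\int_0^T\mathbb E|h_t^{\mathcal A'}-h_t^{\mathcal A}|^2dt,\tag{2}$$

where $h_t^{\mathcal A}=\mathbb E[h_t\mid\mathcal A,y_{[0,t]}]$. Note that $U_0$ and $y_{[0,t]}$ generate the same $\sigma$-field as the path of $U$ on $[0,t]$. By stationarity and martingale convergence,

$$\frac1T I(U_0;y_{[0,T]})\longrightarrow\mathcal I=\frac12\,\mathbb E\big|\mathbb E[h_0\mid\mathcal U_0]-\mathbb E[h_0\mid\bar{\mathcal Y}_0]\big|^2.\tag{3}$$

LEMMA 1. *If $\lambda\le0$, then $\mathcal I=0$.*

PROOF Fix $\varepsilon>0$. By the subadditive ergodic theorem, $\mathbb E\log\|d\phi_N(U_0)\|<\varepsilon N$ for some integer $N$. Let $\Lambda_k$ be the supremum of $\|d\phi_{kN,(k+1)N}\|$ over the ball of radius $r$ about $U_{kN}$. For small $r$, dominated convergence gives $\mathbb E\log\Lambda_0<\varepsilon N$. The $\Lambda_k$ are functions of $Y$, so the ergodic theorem gives $\prod_{j<k}\Lambda_j\le Ce^{\varepsilon kN}$, with $C$ almost surely finite.

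Take an $e^{-2\varepsilon T}$-net of $\mathcal O$ with $O(e^{2n\varepsilon T})$ points, and let $q$ be its nearest point to $U_0$. Once $Ce^{-\varepsilon T}<r$, induction on $k$ shows that $\phi_{kN}(q)$ is within $Ce^{-\varepsilon T}$ of $U_{kN}$ for all $kN\le T$. The Lipschitz constants at intermediate times are $e^{o(T)}$, by integrability of their logarithms. Hence $\sup_{t\le T}\operatorname{dist}(\phi_t(q),U_t)\to0$ almost surely.

The chain rule gives

$$I(U_0;y_{[0,T]})\le I(U_0;\mathcal X)+I(q;y_{[0,T]}\mid\mathcal X)+I(U_0;y_{[0,T]}\mid\mathcal X,q).$$

The first term equals $I(U_0;x_0)\le\log|S|$. The second is at most $2n\varepsilon T+O(1)$. By (2), the third is at most

$$\frac12\int_0^T\mathbb E|h(x_t,U_t)-h(x_t,\phi_t(q))|^2dt=o(T).$$

Thus $\mathcal I\le2n\varepsilon$ for every $\varepsilon>0$. ∎

LEMMA 2. *If $U_0$ is $\bar{\mathcal Y}_0$-measurable, then $\lambda\le0$.*

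PROOF The hypothesis gives $\mathcal U_0=\bar{\mathcal Y}_0$, so $\mathcal I=0$. Suppose $\lambda>0$, and put $f_k=\phi_{k,k+1}$. Split the tangent space at $U_k$ as $V_k\oplus V_k'$, where $V_k$ is the top Oseledets space and the exponents in $V'_k$ are at most $\lambda'<\lambda$.

Fix a small $\varepsilon>0$. The standard construction of Lyapunov charts [6, 18] gives norms $\|\cdot\|_k$, equal to the larger of the norms of the two components, and a stationary sequence $\ell_k\ge1$, with the following properties.

- One has $\ell_{k+1}\le e^\varepsilon\ell_k$ and $|v|\le\|v\|_k\le\ell_k|v|$.
- The derivative $df_k(U_k)$ expands $V_k$ by at least $e^{\lambda-\varepsilon}$, and $V'_k$ by at most $e^{\lambda'+\varepsilon}$.
- On the ball of radius $1/\ell_k$ about $U_k$, in exponential coordinates, $f_k-df_k(U_k)$ is $\varepsilon$-Lipschitz for these norms.

Let $B_T$ be the set of points whose orbits lie in these balls for $0\le k\le T$. Take two points of $B_T$ whose difference lies in $V_0$. Along their orbits, the $V_k$ component of the difference remains the larger one, and grows at each step by at least $e^{\lambda-\varepsilon}-\varepsilon\ge e^{\lambda/2}$. Its final norm is at most $2$. By Fubini's theorem,

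$$\operatorname{vol}(B_T)\le Ce^{-\lambda T/2},\tag{4}$$

with a deterministic constant $C$.

Following [5], the orbit is now coded with finite entropy. Choose $\ell$ so that $\Omega_0=\{\ell_0\le\ell\}$ has positive probability. Let $K_j$ be the larger of $1$ and the Lipschitz constant of $f_j$. For each integer $m\ge0$, fix a partition of $\mathcal O$ into $O(e^{nm})$ cells of diameter at most $e^{-m}$. If $\ell_k\le\ell$, let $k'$ be the next time with this property, and put

$$m_k=\Big\lceil\log\ell+\sum_{k\le j<k'}(\varepsilon+\log K_j)\Big\rceil.$$

Let $Z_k$ record $m_k$ and the cell of the $m_k$-th partition containing $U_k$. If $\ell_k>\ell$, let $Z_k$ be blank. Kac's formula gives $\mathbb E[m_0;\Omega_0]<\infty$, so $Z_0$ has finite entropy.

By hypothesis, $Z_0$ is a function of the increments of $y$ on $\mathbb R$. Its conditional entropy given $y_{[-j,j]}$ therefore tends to zero as $j\to\infty$. So the conditional entropy of $(Z_0,\dots,Z_T)$ given $y_{[0,T]}$ is $o(T)$. Together with $\mathcal I=0$, this gives

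$$I(U_0;y_{[0,T]},Z_0,\dots,Z_T)=o(T).\tag{5}$$

These data determine the set $C_T\ni U_0$ of points whose orbits visit the recorded cells. For such a point $u$, a recorded time $k$, and $k\le j<k'$,

$$\operatorname{dist}(\phi_j(u),U_j)\le\ell^{-1}e^{-\varepsilon(j-k)}\le1/\ell_j .$$

Thus $C_T\subset B_T$ on $\Omega_0$. If $\mu$ is the law of $U_0$, the left side of (5) is at least $\mathbb E[-\log\mu(C_T)]$. Since $\mu$ has bounded density, (4) bounds this below by $\mathbb P(\Omega_0)\lambda T/2-O(1)$. This contradicts (5). ∎

### 3.2. The criterion

PROPOSITION 1. *If antidevelopment is lossless, then $\lambda\le0$ and $\bar\pi=\pi$. Under* **(H1)**, *$\lambda\le0$ implies that it is lossless. Under* **(H2)**, *$\bar\pi=\pi$ implies that it is lossless.*

PROOF In this proof, "adapted" refers to $\bar{\mathcal Y}$. If a continuous $\mathcal U$-semimartingale is adapted, then so is its quadratic covariation with $y^i$, and so is the left derivative of that covariation.

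For smooth $f$, one has $d\langle f(Y),y^i\rangle=df(U_te_i)\,dt$. Thus, if $Y$ is adapted, so is $U$. Then $\bar\pi=\pi$, and Lemma 2 gives $\lambda\le0$.

For a smooth function $G$ on $S\times\mathcal O$, write $\hat G_t=\sum_s\pi_t(s)G(s,U_t)$. By Wonham's equation, the martingale part of $d\pi_t(s)$ is $\pi_t(s)(h(s,U_t)-\hat h_t)\cdot(dy_t-\hat h_tdt)$. Therefore

$$d\langle\hat G,y^i\rangle=\big(\widehat{(L_i+h^i)G}-\hat G\hat h^i\big)\,dt.\tag{6}$$

If $\lambda\le0$, then $\hat h$ is adapted, by Lemma 1 and (3). By (6) and induction, every $\hat\Phi_w$ is adapted. Under **(H1)**, $U_t$ is a function of these quantities, continuous by compactness. So $U$ is adapted.

Finally, suppose $\pi$ is adapted. Its entries are positive by irreducibility. The covariation of $\log(\pi(s)/\pi(s'))$ with $y^j$ has derivative $h^j(s,U)-h^j(s',U)$. Further covariations show that all the functions in **(H2)**, evaluated at $U$, are adapted. Under that condition, $U$ is adapted. ∎

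## 4. RIGIDITY FOR THE LEVI-CIVITA CONNECTION

In this section, $\nabla$ is the Levi-Civita connection, and $\tilde{\mathcal M}$ is the universal cover of $\mathcal M$.

### 4.1. Killing transport

Let $\mathfrak{so}$ be the bundle of skew endomorphisms of $T\mathcal M$, identified with $\Lambda^2T\mathcal M$. The curvature $R$ is viewed as a symmetric operator on $\mathfrak{so}$, equal to the identity for the unit sphere.

A tangent vector to $\mathcal O$ is a pair $(X,A)$ in $\mathcal E=T\mathcal M\oplus\mathfrak{so}$. Here $X$ is the velocity of the base point, and $Au$ is the covariant derivative of the frame $u$. For smooth $y$, varying the initial frame in the equations $\dot Y=U\dot y$ and $\nabla_tU=0$ gives

$$\nabla_tX=A\dot Y,\qquad\nabla_tA=R(\dot Y,X).\tag{7}$$

The same computation holds with Stratonovich differentials. So $d\phi_t(U_0)$ is the parallel transport $\tau_t$ along $Y$ for the connection

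$$D_v(X,A)=(\nabla_vX-Av,\ \nabla_vA-R(v,X)).\tag{8}$$

This differs from a metric connection by off-diagonal terms. Hence $\tau_t$ preserves volume, and the exponents sum to zero. In particular $\lambda\ge0$, and if $\lambda=0$ then all the exponents vanish.

The parallel sections of $D$ are the pairs $(X,\nabla X)$ with $X$ a Killing field [10]. The Killing fields of $\tilde{\mathcal M}$ span a flat parallel subbundle $\mathcal K$, which contains every flat parallel subbundle and descends to $\mathcal M$. The space $\mathcal K_p\cap\mathfrak{so}$ is the isotropy algebra at $p$. By the two Bianchi identities, the curvature $\kappa$ of $D$, evaluated on $\omega\in\mathfrak{so}$, is

$$\kappa(\omega)(X,A)=(0,W_{X,A}\,\omega),\qquad W_{X,A}=\nabla_XR-[\operatorname{ad}A,R].\tag{9}$$

Each $W_{X,A}$ is a symmetric operator on $\mathfrak{so}$.

### 4.2. Vanishing exponents

Consider a flag of parallel subbundles $0=F_0\subset\dots\subset F_m=\mathcal E$. Call it *conformal* if holonomy acts on each $F_j/F_{j-1}$ by similarities of some inner product, and *isometric* if it acts by isometries. A conformal flag induces one on every parallel subbundle and on every quotient by such a subbundle.

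PROPOSITION 2. *If $\lambda=0$ for some sensor, then $\mathcal E$ has a conformal flag over a finite cover of $\mathcal M$. If $\mathcal E$ has an isometric flag over $\mathcal M$, then $\lambda=0$ for every sensor.*

PROOF Two known facts are used.

The first is Ledrappier's criterion [14]. Let $(z_k,M_k)$ be stationary and ergodic, where the $M_k$ are invertible matrices with $\log^+\|M_k^{\pm1}\|$ integrable, and $(M_k,z_{k+1})$ depends on the past only through $z_k$. If all the exponents coincide, there is a measurable family of probabilities $\nu_z$ on projective space with $M_0\nu_{z_0}=\nu_{z_1}$ almost surely.

The second is Furstenberg's lemma [13]. If a linear group preserves a probability on projective space, and all its finite index subgroups are irreducible, then its projective image is relatively compact. Such a group consists of similarities of an inner product.

Assume $\lambda=0$. Choose a connected finite cover and a strictly increasing flag over it, of the greatest possible length. Lifting the diffusion to this cover does not change $\lambda$. Let $Q$ be one of the successive quotients. A finite index subgroup of its holonomy group contains the restricted holonomy group, so it is the holonomy group over a further finite cover. By maximality, it is irreducible. It remains to find an invariant probability.

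The exponents in $Q$ vanish, so $\tau_1\nu_{x_0,Y_0}=\nu_{x_1,Y_1}$ for a measurable family $\nu$. Condition on the event that $x$ stays at $s$ during $[0,1]$, and write $\nu_p=\nu_{s,p}$. Then $Y$ is an elliptic diffusion. For $0<t<1$, the measure $\tau_t\nu_{Y_0}$ is determined by the path before $t$. It is also determined by the path after $t$, being the backward transport of $\nu_{Y_1}$. By the Markov property, it equals $\nu^t_{Y_t}$ for a measurable family $\nu^t$. Let $\mathcal M'$ be the full measure set of starting points from which these identities hold almost surely, for $t=1$ and all rational $t\in(0,1)$.

Work in a finite atlas of trivialisations, and fix $\eta>0$. For small rational $t$ and any starting point $p$, with probability above $3/4$, the point $Y_t$ is within $\eta$ of $p$ and $\tau_t$ is within $\eta$ of the identity. If $p,p'\in\mathcal M'$ are close enough, continuity of the transition density allows the two values of $Y_t$ to be coupled so that they agree with probability above $3/4$. Hence $\tau\nu_p=\tau'\nu_{p'}$ for some $\tau,\tau'$ within $\eta$ of the identity.

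Thus $\nu$ is uniformly continuous on $\mathcal M'$, and extends continuously. For $p\in\mathcal M'$, the relation $\tau_1\nu_p=\nu_{Y_1}$ is now a closed condition which holds almost surely. By the Stroock-Varadhan support theorem, it holds for transport along every smooth path from $p$. So holonomy preserves $\nu_p$, which proves the first claim.

For the second claim, $\tau_k$ is a product of $k$ block triangular matrices $M_j$ with orthogonal diagonal blocks. Its norm is bounded by a fixed polynomial in $k$ and $\max_{j<k}\|M_j\|$. This maximum is $e^{o(k)}$ almost surely. ∎

### 4.3. Isotropy in every dimension

The following lemma is the main step. It is a statement about a single fibre.

LEMMA 3. *Let $F'\subset F$ be parallel subbundles, with holonomy acting by similarities on $F/F'$. At any point where $F'\cap\mathfrak{so}=0$, the curvature $\kappa$ vanishes on $F$.*

PROOF Put $\mathfrak k=F\cap\mathfrak{so}$ at the given point. By (9), each $\kappa(\omega)$ maps $F$ into $\mathfrak k$. So, for $A\in\mathfrak k$, the operator $W_{0,A}$ has its image in $\mathfrak k$. Being symmetric, it vanishes on $\mathfrak k^\perp$. For $A,B,C\in\mathfrak k$, define

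$$T(A,B,C)=\langle W_{0,A}B,C\rangle=\langle\kappa(B)A,C\rangle .$$

This is symmetric in $B$ and $C$. Moreover, $T(A,A,A)=-\langle[A,RA],A\rangle=0$. Polarisation gives

$$T(B,A,A)+2T(A,B,A)=0.$$

Sum over $A$ in an orthonormal basis of $\mathfrak k$. The first sum is the trace of $W_{0,B}$, which is zero because $W_{0,B}$ is a commutator. Hence the restriction of $\kappa(B)$ to $\mathfrak k$ has trace zero.

On $F/F'$, each $\kappa(\omega)$ is a scalar plus an operator which is skew for a fixed inner product. Since $\mathfrak k$ embeds in $F/F'$ as an invariant subspace, the same is true on $\mathfrak k$. By the trace computation, $\kappa(B)$ is skew on $\mathfrak k$ for this inner product.

Choose a basis $A_a$ of $\mathfrak k$ which is orthonormal for $\langle\cdot,\cdot\rangle$ and diagonalises this second inner product, with entries $g_a>0$. Skewness reads, without summation,

$$g_c\,T(A_a,A_b,A_c)+g_a\,T(A_c,A_b,A_a)=0 .$$

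Thus $t_{abc}=T(A_a,A_b,A_c)/g_a$ is symmetric in its last two indices and antisymmetric in its outer two. It follows that

$$t_{abc}=-t_{cba}=-t_{cab}=t_{bac}=t_{bca}=-t_{acb}=-t_{abc}.$$

So $T=0$, and every $\kappa(\omega)$ vanishes on $\mathfrak k$.

Consequently $\kappa(\omega)^2=0$ on $F$. On $F/F'$ this operator is both nilpotent and normal, so it is zero there. Its image therefore lies in $F'\cap\mathfrak{so}=0$. ∎

PROPOSITION 3. *Let $\mathcal M$ be compact, of dimension $d\ge2$, with its Levi-Civita connection. Suppose that $\lambda=0$ for some sensor, as is the case if antidevelopment is lossless. Then every point of $\tilde{\mathcal M}$ is a zero of a nontrivial Killing field.*

PROOF Lift the conformal flag of Proposition 2 to $\tilde{\mathcal M}$. Suppose that the isotropy algebra $\mathcal K\cap\mathfrak{so}$ vanishes at one point. By the principal orbit theorem, it vanishes on a dense set.

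If $F_{j-1}\subset\mathcal K$, Lemma 3 shows that $\kappa$ vanishes on $F_j$ over this dense set, and hence everywhere. So $F_j$ is flat, and $F_j\subset\mathcal K$. By induction, $\mathcal E=\mathcal K$. Then $\mathcal K\cap\mathfrak{so}=\mathfrak{so}\ne0$, a contradiction. ∎

An isotropy algebra commutes with the Ricci operator. Thus, if this operator has distinct eigenvalues at a single point, then $\lambda>0$ and information is lost for every sensor. For $d\ge3$, this covers an open dense set of metrics.

### 4.4. Classification

A simply connected homogeneous three-manifold with nontrivial isotropy algebra is either a space form or one of the spaces $E(k,\theta)$, $k\ne4\theta^2$ [19]. The latter has a four dimensional isometry group, and fibres over the simply connected surface of curvature $k$. Its unit vertical field $\xi$ is preserved up to sign by isometries, and satisfies

$$\nabla_v\xi=\theta\,v\times\xi .\tag{10}$$

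For $\theta=0$, this space is a symmetric product. For $\theta\ne0$, it is a Berger sphere if $k>0$, the Heisenberg group with a left invariant metric if $k=0$, and the universal cover of $SL_2(\mathbb R)$ if $k<0$.

PROPOSITION 4. *Let $\mathcal M$ be compact, with its Levi-Civita connection. Assume that $d\in\{2,3\}$, or that $\mathcal M$ is locally symmetric. The following are equivalent.*

1. *Antidevelopment is lossless for some sensor.*
2. *It is lossless for every sensor satisfying* **(H1)**.
3. *$\lambda=0$ for some sensor.*
4. *$\lambda=0$ for every sensor.*
5. *$\tilde{\mathcal M}$ is a symmetric space of nonnegative curvature, a three dimensional Berger sphere, or the three dimensional Heisenberg group with a left invariant metric.*

PROOF Proposition 1 and Appendix A give $4\Rightarrow2\Rightarrow1\Rightarrow3$. The first step below proves $5\Rightarrow4$. The other two prove $3\Rightarrow5$.

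*The listed spaces have isometric flags.* Consider first the quotient $\mathcal E/\mathcal K$. In the symmetric case, put $\Xi(X,A)=[\operatorname{ad}A,R]$. Along a solution of (7) with $\dot Y=v$,

$$\nabla_t\Xi=[\operatorname{ad}R(v,X),R]=0,$$

since $R$ is parallel. The kernel of $\Xi$ is thus parallel, and it equals $\mathcal K$ by (9). This splitting also appears in [12].

For $E(k,\theta)$, put $\Xi(X,A)=\nabla_X\xi-A\xi=\theta X\times\xi-A\xi$. Its kernel has rank four, and equals $\mathcal K$ because Killing fields commute with $\xi$. By (10),

$$R(v,X)\xi=\theta^2\big(X\times(v\times\xi)-v\times(X\times\xi)\big).$$

Since $A(v\times\xi)=Av\times\xi+v\times A\xi$, equation (7) gives

$$\nabla_t\Xi=\theta\,Av\times\xi+\theta^2X\times(v\times\xi)-R(v,X)\xi-\theta A(v\times\xi)=\theta\,v\times\Xi .$$

In both cases, $|\Xi|$ is a parallel Euclidean norm on $\mathcal E/\mathcal K$, and it descends to $\mathcal M$.

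The holonomy of $\mathcal K$ is the adjoint action of the deck group on the Lie algebra $\mathfrak g$ of Killing fields. For each listed space, the isometry group has a closed connected normal subgroup with compact quotient, which is trivial, a vector group or the Heisenberg group. Let $\mathfrak n$ be its Lie algebra. This subgroup acts trivially on the successive quotients of

$$0\subset[\mathfrak n,\mathfrak n]\subset\mathfrak n\subset\mathfrak g .$$

So the isometry group acts on them through a compact group, and preserves inner products. This completes an isometric flag, and Proposition 2 gives statement 4.

*Statement 3 implies homogeneity.* Only $d=2,3$ need be considered. For $d=2$, Proposition 3 shows that the differential of the Gaussian curvature vanishes everywhere.

Let $d=3$. At a principal point of $\tilde{\mathcal M}$, the isotropy group contains a circle of rotations and acts trivially on the normal space to the orbit. So the principal orbits have codimension at most one. Suppose the codimension is one.

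Let $\gamma(r)$, $r\in\mathbb R$, be a unit speed geodesic normal to a principal orbit at $r=0$. It meets every orbit, and is fixed by the circle. Hence $R$ has an eigenvalue $a(r)$ on $\mathfrak m=\dot\gamma\wedge\dot\gamma^\perp$ and an eigenvalue $b(r)$ on $\mathfrak h=\Lambda^2\dot\gamma^\perp$. The shape operator of the orbit is scalar. So the Killing fields along $\gamma$ are $f(r)$ times parallel normal fields, where $f''=-af$ and $f(0)=1$. Away from the isolated zeros of $f$, the metric is locally $dr^2+f^2g_k$, where $g_k$ has constant curvature $k$. At such points,

$$b=(k-f'^2)/f^2,\qquad\mathcal E=\mathcal K\oplus\mathbb R(\dot\gamma,0)\oplus\mathfrak m,\qquad\mathfrak h\subset\mathcal K .$$

For $\omega,A\in\mathfrak m$, formula (9) gives

$$\kappa(\omega)(\dot\gamma,0)=(0,a'\omega),\qquad\kappa(\omega)(0,A)=(0,(b-a)[A,\omega])\in\mathfrak h .$$

Thus $\kappa(\omega)$ is nilpotent on $\mathcal E/\mathcal K$. By Proposition 2, there is a proper parallel subbundle $F\supset\mathcal K$ with holonomy acting by similarities on $\mathcal E/F$. A nilpotent normal operator is zero, so $(0,a'\omega)\in F$. If $a'\ne0$ somewhere, then $F$ contains $\mathfrak{so}=\mathfrak h\oplus\mathfrak m$ over an open set. Since $D_v(0,A)=(-Av,\nabla_vA)$, this forces $F=\mathcal E$, which is false.

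So $a$ is constant. Then $c=k-f'^2-af^2$ is constant, and

$$b-a=c/f^2 .$$

If $c=0$, the sectional curvature is constant. If $c\ne0$, note that $|b-a|$ is a constant multiple of the norm of the trace-free Ricci tensor, a continuous function on the compact manifold $\mathcal M$. It is bounded, so $f$ is bounded away from zero. It therefore vanishes nowhere, and has a positive minimum, so $f$ is also bounded above. A solution of $f''=-af$ with these two bounds is constant, and the metric is then a symmetric product. In either case $\tilde{\mathcal M}$ is homogeneous, contrary to the assumption on the codimension.

Hence $\tilde{\mathcal M}$ is homogeneous. By Proposition 3, it is a symmetric space or some $E(k,\theta)$.

*The remaining homogeneous spaces are excluded.* These are the symmetric spaces with a factor of noncompact type, and the $E(k,\theta)$ with $k<0$. In each case, $\mathfrak g$ has a noncompact simple quotient $\mathfrak s$.

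Pass to a finite cover which carries a conformal flag and whose deck group $\Gamma$ lies in the identity component of the isometry group. Then $\Gamma$ is a lattice there. The closure of its image in the adjoint group of $\mathfrak s$ has finite invariant covolume, so it is Zariski dense by Borel's theorem [20]. Hence $\Gamma$ acts irreducibly on $\mathfrak s$, with determinant one, and preserves no inner product. The flat bundle with fibre $\mathfrak s$ thus has no conformal flag. It is a quotient of $\mathcal K$, which is a contradiction. ∎

## 5. EXAMPLES: $SO(3)$ AND DEFORMED SPHERES

### 5.1. Observations in $SO(3)$

As in [1], let $\Sigma_r(g)=g\sigma_r$, where $\sigma_1,\sigma_2,\sigma_3$ is a basis of $\mathfrak{so}(3)$. The metric is left invariant and makes this basis orthonormal. Its eigenvalues relative to a bi-invariant metric will be called the moments of inertia. The Le Jan-Watanabe connection makes the $\Sigma_r$ parallel. Since the group is unimodular, the sum $\nabla_{\Sigma_r}\Sigma_r$ also vanishes for the Levi-Civita connection. So a given sensor describes the same observation process for both connections.

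Left invariant sensors do not satisfy **(H1)**, since left translation of $(Y,U)$ leaves $y$ unchanged. For them, the relevant question is whether information about the signal is lost.

PROPOSITION 5. *For the Le Jan-Watanabe connection, $\lambda=0$. For the Levi-Civita connection, $\lambda=0$ if and only if two moments of inertia coincide.*

*Suppose further that the moments are distinct and that $H(s,g)=v^r(s)\Sigma_r(g)$. Assume that the set $\{v(s)\}\subset\mathbb R^3$ lies in no affine plane, and is preserved by no orthogonal map except the identity. Then $\bar\pi=\pi$ for the Le Jan-Watanabe connection, and $\bar\pi\ne\pi$ for the Levi-Civita connection.*

PROOF Write a frame as $(g,a)$, where $a\in O(3)$ is its matrix in the basis $\Sigma_r(g)$. For the Le Jan-Watanabe connection, $\phi_t(g,a)=(g\,g_t(a),a)$, where $g_t(a)$ does not depend on $g$. The derivative is block triangular, with diagonal blocks isometric for a bi-invariant metric. As in Proposition 2, $\lambda=0$.

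For the Levi-Civita connection, Proposition 4 shows that $\lambda=0$ exactly when the cover $SU(2)$ is a round or Berger sphere. This is so if two moments coincide. Conversely, in either case there is a nonzero Killing field commuting with left translations. It is $\xi$ for a Berger sphere. For the round sphere, the left translations form one simple factor of $SO(4)$, and the other factor supplies the field. Such a field generates right translations, so the inner product on $\mathfrak{so}(3)$ is invariant under a circle of rotations. Hence two moments coincide.

For the second part, write $U_t=(Y_t,a_t)$, so that $h_t=a_t^{-1}v(x_t)$. For the Le Jan-Watanabe connection, $a_t=a$ is constant. By the ergodic theorem, $\bar{\mathcal Y}_0$ determines the conditional law of $(y_\delta-y_0)/\delta$ given $a$, for rational $\delta>0$. Dividing its characteristic function by the Gaussian factor and letting $\delta\downarrow0$ gives the conditional law of $a^{-1}v(x_0)$. The support of this law determines $a$. Thus $\mathcal U_0=\bar{\mathcal Y}_0\vee\sigma(Y_0)$. By left invariance, $Y_0$ is independent of $x$ and the increments of $y$ jointly. So $\bar\pi=\pi$.

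For the Levi-Civita connection, suppose $\bar\pi=\pi$. As in Proposition 1, the processes $a_t^{-1}(v(s)-v(s'))$ are $\bar{\mathcal Y}$-adapted. These differences span $\mathbb R^3$, so $a_t$ is adapted. The flow commutes with left translations, and therefore induces a flow on $O(3)$ through which $h$ factors. The proof of Lemma 2 applies unchanged to this flow, with $a_t$ in place of $U_t$. So its exponents are nonpositive. In the directions of left translation, $d\phi_t$ is bounded. The exponents of a block triangular product are those of its diagonal blocks, so $\lambda\le0$. This contradicts the first part. ∎

### 5.2. Observations in a sphere or an ellipsoid

For the model on $S^2$ in [1], the Le Jan-Watanabe connection is the Levi-Civita connection of the round metric. By Proposition 4, antidevelopment is lossless for every smooth sensor satisfying **(H1)**.

More generally, let $\mathcal M\subset\mathbb R^3$ be a closed connected surface, and let $\Sigma_r$ be the tangential projections of the canonical basis vectors. The two connections again agree [16]. Such a surface has constant curvature only if it is a round sphere. On any other one, $\lambda>0$, and $Y$ cannot be recovered for any sensor. Under **(H2)**, the filter $\bar\pi$ also differs from the optimal filter. This applies to an ellipsoid however close to round, even though its geodesic flow is integrable.

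## 6. CONCLUSION

Without the initial frame, the information in an antidevelopment depends on the connection. For the Levi-Civita connection of a compact manifold, lossless stationary antidevelopment requires continuous isotropy at every point of the universal cover. In dimensions two and three, and for locally symmetric spaces, the manifolds which allow it have been determined. For an asymmetric rigid body, Proposition 5 gives a reason to prefer the Le Jan-Watanabe connection which is invisible when the initial frame is known.

The classification in higher dimensions remains open. In particular, the present arguments do not decide whether $\lambda=0$ forces a compact manifold of dimension at least four to be locally homogeneous.

## APPENDIX A

This appendix proves that **(H1)** and, for $|S|\ge2$, **(H2)** are generic.

Fix an even integer $N>4n+4|S|$. Embed $\mathcal M$ in a Euclidean space, and choose finitely many vector fields spanning every tangent space. Let $\mathcal V$ consist of the sensors formed from these fields with polynomial coefficients of degree at most $2N+1$. Its elements realise arbitrary $N$-jets at any two distinct points, independently for each $s$.

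For $1\le k\le N$, consider the homogeneous polynomial in $\zeta\in\mathbb R^d$

$$P_k(s,u)(\zeta)=\big(\zeta^i(L_i+h^i)\big)^k1 .$$

It equals $\langle\nabla^{k-1}H(u\zeta,\dots,u\zeta),u\zeta\rangle$ plus terms involving lower derivatives of $H$. So the map from the jet of $H(s,\cdot)$ to $(P_1,\dots,P_N)$ is a submersion. If **(H1)** fails, there are $u\ne u'$ and $\nu,\nu'$ such that

$$\sum_s\nu(s)P_k(s,u)=\sum_s\nu'(s)P_k(s,u'),\qquad1\le k\le N.\tag{11}$$

If $u$ and $u'$ have different base points, each $k$ imposes a nontrivial linear condition on the polynomials. If $u'=ua$ with $a\ne1$, then $P_k(s,u')=P_k(s,u)\circ a$, and each odd $k$ imposes a nontrivial condition. Indeed, (11) fails when every $P_k(s,u)$ is the $k$-th power of one linear form not fixed by $a$.

Thus at least $N/2$ of the scalar equations in (11) have independent differentials with respect to $H\in H_0+\mathcal V$. Locally, the solutions $(u,u',\nu,\nu',H)$ lie in a submanifold of codimension $N/2$. This exceeds the number of parameters in $(u,u',\nu,\nu')$, so the projection of the solution set to $H_0+\mathcal V$ has measure zero.

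For **(H2)**, the same argument applies to the polynomials $(\zeta^iL_i)^{k-1}\zeta^j(h^j(s,\cdot)-h^j(s',\cdot))$, without the parameters $\nu,\nu'$.

## REFERENCES

[1] S. Said and J. H. Manton. Particle filtering with observations in a manifold: A proof of convergence and two worked examples. *Journal of Advances in Information Fusion*, 2016.

[2] S. Said and J. H. Manton. On filtering with observation in a manifold: Reduction to a classical filtering problem. *SIAM J. Control Optim.*, vol. 51, pp. 767–783, 2013.

[3] M. Pontier and J. Szpirglas. Filtrage non linéaire avec observation sur une variété. *Stochastics*, vol. 15, pp. 121–148, 1985.

[4] T. T. Kadota, M. Zakai, and J. Ziv. Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inform. Theory*, vol. 17, pp. 368–371, 1971.

[5] R. Mañé. A proof of Pesin's formula. *Ergodic Theory Dynam. Systems*, vol. 1, pp. 95–102, 1981.

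[6] F. Ledrappier and L.-S. Young. Entropy formula for random transformations. *Probab. Theory Related Fields*, vol. 80, pp. 217–240, 1988.

[7] A. P. Carverhill and K. D. Elworthy. Lyapunov exponents for a stochastic analogue of the geodesic flow. *Trans. Amer. Math. Soc.*, vol. 295, pp. 85–105, 1986.

[8] P. H. Baxendale. Asymptotic behaviour of stochastic flows of diffeomorphisms: Two case studies. *Probab. Theory Related Fields*, vol. 73, pp. 51–85, 1986.

[9] M. Liao. The Brownian motion and the canonical stochastic flow on a symmetric space. *Trans. Amer. Math. Soc.*, vol. 341, pp. 253–274, 1994.

[10] B. Kostant. Holonomy and the Lie algebra of infinitesimal motions of a Riemannian manifold. *Trans. Amer. Math. Soc.*, vol. 80, pp. 528–542, 1955.

[11] R. L. Foote, C.-K. Han, and J.-W. Oh. Infinitesimal isometries along curves and generalized Jacobi equations. arXiv:0906.0821.

[12] F. Costanza, M. Eastwood, T. Leistner, and B. McMillan. A Calabi operator for Riemannian locally symmetric spaces. arXiv:2112.00841.

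[13] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, vol. 108, pp. 377–428, 1963.

[14] F. Ledrappier. Positivity of the exponent for stationary sequences of matrices. In *Lecture Notes in Mathematics* 1186, pp. 56–73, Springer, 1986.

[15] P. H. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields*, vol. 81, pp. 521–554, 1989.

[16] K. D. Elworthy, Y. Le Jan, and X.-M. Li. *On the geometry of diffusion operators and stochastic flows.* Lecture Notes in Mathematics 1720, Springer, 1999.

[17] Y. Kifer. A note on integrability of $C^r$-norms of stochastic flows and applications. In *Lecture Notes in Mathematics* 1325, pp. 125–131, Springer, 1988.

[18] L. Arnold. *Random dynamical systems.* Springer, 1998.

[19] B. Daniel. Isometric immersions into 3-dimensional homogeneous manifolds. *Comment. Math. Helv.*, vol. 82, pp. 87–131, 2007.

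[20] A. Borel. Density properties for certain subgroups of semi-simple groups without compact components. *Ann. of Math.*, vol. 72, pp. 179–188, 1960.
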